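# Tight Guarantees for Greedy Token Bucket Offloading in Hierarchical Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clients of a hierarchical inference system compete for a limited offloading budget. Beytur, Aydin, de Veciana and Vikalo learn offloading thresholds for such a system. They report that a greedy token bucket, which offloads every task it can pay for, sometimes does as well as their learned policy. We ask how much this baseline can lose, and determine the answer exactly. For every service time distribution and every horizon, the bucket offloads in expectation at least $e/(e+1)\approx0.731$ times as many tasks as the best non-causal policy, less one task. The constant is tight. If each task may spend only a share of the tokens equal to its probability of being misclassified, the same guarantee holds for the number of corrected errors. This rule has no parameter and uses no feedback. We also find the worst-case ratio as a function of the bucket depth, which bounds the backlog. The ratio follows a logistic curve from $1/2$ at a depth of one task to $e/(e+1)$ at a depth of two, and then stays constant. Along the rising part, no policy with the same backlog bound has a better guarantee, even if it knows the future.**

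***Index Terms*—token bucket, hierarchical inference, computation offloading, prophet inequality, admission control**

## I. Introduction

A small classifier on a user's device is fast but makes mistakes. A large classifier on a server corrects them, but every request occupies a shared link. Hierarchical inference runs the small model first and offloads selected tasks, so its performance depends on how the link budget is divided among tasks of unequal cost and benefit.

One approach is to learn this division. Beytur et al. [1] do so with Ly-EXP4, which searches for confidence thresholds under a utilization constraint. Separate thresholds for different groups of clients let it exploit their different service times.

The opposite approach is to learn nothing. The token bucket used as a baseline in [1] saves up budget and offloads any task that its savings cover. Under heavy load the savings stay low, so mostly cheap tasks get through. In the experiments of [1], this rule is close to multi-threshold Ly-EXP4 in one scenario and worse than single-threshold Ly-EXP4 in another. No guarantee is given for it.

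The bucket has two possible weaknesses. It ignores the local model's confidence, and it may spend on one expensive task the tokens that would have paid for many cheap ones. We show that a small change to the rule removes the first weakness. The second never costs more than a fraction $1/(e+1)$ of the optimum, however widely the service times are spread.

### A. Related Work

Online learning of offloading thresholds is studied in [1], [2]. The closest work on token buckets in hierarchical inference is by Chakrabarti et al. [3]. Their tasks have equal size, and a confidence threshold for each token level is computed offline from training data by solving a Markov decision process. Our rule also compares a score with the token level. It is fixed in advance, allows unequal service times, and has a distribution-free guarantee.

With Poisson arrivals and continuous refill, a greedy bucket of finite depth is the M/G/1 queue with complete rejection. This queue has been solved for exponential service times [4], and its loss probability has been analyzed asymptotically for large capacity [5]. Markov models of buckets with several packet sizes are developed in [6]. These works evaluate a given distribution. We are not aware of an earlier constant-factor comparison, uniform over distributions, between the greedy bucket and optimal admission. The number $e/(e+1)$ is the classical throughput of the M/D/1/2 queue at unit load. Our result is that no mixture of service times is worse.

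Comparisons with a clairvoyant benchmark are known as prophet inequalities. Tight constants are known for replenished, perishable unit goods [7] and for a knapsack that is never replenished [8]. Those models differ from ours, and their policies are computed from known distributions. Drift-plus-penalty [9] and dual descent [10] handle unknown distributions through a price with a tuned step size. Making admission proportional to the unused resource is an idea from dynamic buffer thresholds [11]. Our proof uses the drift method of [9], with a potential modeled on the relative value function of a Markov decision process.

### B. Contributions

- We prove that the greedy bucket attains $e/(e+1)$ of the optimum, up to an additive loss of one, at every horizon. With calibrated scores, the same holds for accuracy gain against every multi-threshold policy (Theorem 1 and Corollary 1).
- We determine the exact worst-case ratio at every depth of at least one task. For depths up to two tasks, it is the best ratio available to any policy with the same backlog bound (Theorem 2).
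- If the task distribution may change over time, we show that the exact constant is $1-1/e$. A more frugal bucket attains any ratio $1-\epsilon$ (Proposition 2).

## II. System Model for Token Bucket Offloading

We follow the model of [1]. Task $n$ arrives at client $K_n$, has local confidence $Z_n$, and needs service time $X_n\ge0$ if offloaded. The indicator $Y_n$ equals one if the local prediction is wrong. The server is always right. The tuples $(K_n,Z_n,X_n,Y_n)$ are i.i.d., and service times need not be bounded.

Let $I_n\in\{0,1\}$ be the offloading decision. With total arrival rate $\lambda$ and utilization limit $\gamma$, the budget per task is $b=\gamma/\lambda>0$. Over a horizon $N$ we require

$$\mathbb E\sum_{n=1}^N I_nX_n\le Nb. \tag{1}$$

The virtual queue of [1] is

$$Q_1=0,\qquad Q_{n+1}=\max\{Q_n+I_nX_n-b,\,0\}. \tag{2}$$

We call $Q_n+I_nX_n$ the *backlog* at task $n$.

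Each task has a *score* $v_n\in[0,1]$, a fixed function of $(K_n,Z_n,X_n)$ that measures the benefit of offloading it.

**Definition 1** (Greedy Token Bucket)**.** *The bucket of depth $D\in(0,\infty]$ starts with balance $B_0=0$ and sets*

$$L_n=\min\{B_{n-1}+b,\,D\},\qquad I_n=\mathbb I\{X_n\le v_nL_n\},\qquad B_n=L_n-I_nX_n. \tag{3}$$

The choice $v_n\equiv1$, $D=\infty$ gives the baseline of [1]. That baseline rejects a task when $X_n=L_n$, which does not affect our guarantee (see Appendix D).

Like the baseline, the rule sees $X_n$ before deciding. Suppose instead that only each client's mean service time is known, and that $X_n$ is independent of $(Z_n,Y_n)$ given $K_n$. Then $X_n$ can be replaced by that mean throughout. Constraint (1) is unchanged for policies that do not see $X_n$, and the backlog bounds then refer to mean service times.

### A. Problem Formulation

The *gain* of a policy is $G_N=\mathbb E\sum_{n=1}^N v_nI_n$. We compare it with the fluid value

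$$\Phi=\max\big\{\mathbb E[va]:\ \mathbb E[Xa]\le b,\ \ a=a(X,v)\in[0,1]\big\}, \tag{4}$$

where $(X,v)$ is a generic task. This is a fractional knapsack problem, so the maximum is attained by taking tasks in increasing order of $X/v$. Fix a maximizer $a$ that vanishes when $v=0$.

A number $\tau>0$ is a *cutoff* if, almost surely, $a>0$ implies $X\le\tau v$. For $v\equiv1$, the largest service time used by the optimum is a cutoff. The bucket does not need to know $\tau$.

**Lemma 1.** *The largest gain of any policy satisfying (1), causal or not, is $N\Phi$. On every sample path, the bucket satisfies $\sum_{n\le N}I_nX_n\le Nb$ and has backlog at most $D$.*

Appendix A contains the proof. Our problem is to find the worst case of $G_N/(N\Phi)$ for the bucket, over all budgets and task distributions.

## III. Analysis of the Greedy Token Bucket

### A. Potential Function and Drift

Assume $\Phi>0$, and choose the unit of service time so that $b=\Phi$. Define a random variable $\xi\ge0$ by

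$$\mathbb E f(\xi)=\frac1\Phi\,\mathbb E\big[v\,a\,f(X/v)\big]\qquad\text{for all measurable } f\ge0. \tag{5}$$

Thus $\xi$ is the cost per unit of score paid by the optimum. It satisfies $\mathbb E\xi\le1$, and $\xi\le\tau$ for every cutoff $\tau$.

We assign a value $h(x)$ to a balance of $x$ tokens. Call $h$ *admissible* if it is a continuous, concave, nondecreasing function from $[0,\infty)$ to $[0,1]$. The upper bound of one ensures that even a task that empties the bucket earns as much as it destroys. Define

$$\Gamma_h(x)=\mathbb E\big[(1-h(x)+h(x-\xi))\,\mathbb I\{\xi\le x\}\big]. \tag{6}$$

For admissible $h$, the integrand is nonnegative and nondecreasing in $x$, so $\Gamma_h$ is nondecreasing. Let $\mathbb E_{n-1}$ denote expectation given the first $n-1$ tasks.

**Lemma 2.** *For admissible $h$,*

$$\mathbb E_{n-1}\big[v_nI_n+h(B_n)-h(L_n)\big]\ge\Phi\,\Gamma_h(L_n). \tag{7}$$

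The proof is in Appendix B. At low token levels $\Gamma_h$ is small, and the refill must compensate by raising $h$. This forces $h$ to be steep there, although its total rise may not exceed one. The next result, which is the core of the paper, says that both demands can be met. Throughout, $h'$ denotes the right derivative, and

$$c(\rho)=\frac1{1+e^{\,1-\min\{\rho,2\}}},\qquad \rho\in[1,\infty]. \tag{8}$$

**Proposition 1** (Existence of a Potential)**.** *Let $\xi\ge0$ satisfy $\mathbb E\xi\le1$, and let $0<g<e/(e+1)$. There is an admissible $h$ such that*

$$h'(x)+\Gamma_h(x)\ge g\qquad\text{for all }x\ge0. \tag{9}$$

*If also $\xi\le\tau$ almost surely and $g<c(\rho)$ for some $\rho\in[1,2]$, then $h$ is constant on $[\rho\tau,\infty)$.*

We prove this in Appendix C by solving (9) with equality and showing that the solution never reaches one. To do so, we integrate the equation against a weight derived from the M/D/1 queue. Variability in $\xi$ then contributes a favorable convexity term, which controls the error of using a weight designed for constant service times.

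### B. The $e/(e+1)$ Guarantee

**Theorem 1** (Guarantee of the Greedy Bucket)**.** *For every task distribution, budget and horizon, the bucket of infinite depth satisfies*

$$G_N\ge\frac e{e+1}\,N\Phi-1. \tag{10}$$

*If $\tau$ is a cutoff and $D\ge\tau$, the bucket of depth $D$ satisfies*

$$G_N\ge c(D/\tau)\,N\Phi-1. \tag{11}$$

See Appendix D for the proof.

To express this in terms of accuracy, let $p_n=\mathbb P(Y_n=1\mid K_n,Z_n,X_n)$. A causal policy decides on task $n$ without seeing $Y_n$, so it corrects $\mathbb E\sum_np_nI_n$ errors on average. Let $\mathrm{OPT}_N$ be the largest such number subject to (1). This benchmark includes all feasible threshold policies, with any number of client groups.

**Corollary 1.** *Suppose $D=\infty$ and $\alpha v_n\le p_n\le\alpha'v_n$ for constants $0<\alpha\le\alpha'$. Then the bucket satisfies*

$$\mathbb E\sum_{n=1}^NY_nI_n\ \ge\ \frac{\alpha}{\alpha'}\cdot\frac e{e+1}\,\mathrm{OPT}_N-\alpha. \tag{12}$$

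*Proof.* The left side is at least $\alpha G_N$, and $\mathrm{OPT}_N\le\alpha'N\Phi$ by Lemma 1. Apply (10). □

If the confidence is calibrated in the sense that $p_n=1-Z_n$, the rule becomes

$$\text{offload if and only if}\quad X_n\le(1-Z_n)\,L_n.$$

It obtains $73\%$ of the optimal accuracy gain, and its additive loss of one task does not depend on the number of clients. Unlike Ly-EXP4, it cannot repair a misleading score. The factor $\alpha/\alpha'$ bounds the resulting loss. For the baseline of [1], which has $v_n\equiv1$, this factor is the ratio of the smallest to the largest error probability.

### C. Extension to Changing Statistics

The potential in Proposition 1 depends on the task distribution. If that distribution changes over time, the best possible constant is smaller. We treat this case together with the *$\epsilon$-frugal bucket*, which has infinite depth and offloads when $X_n\le\epsilon v_nL_n$.

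**Proposition 2.** *Let the law of $(X_n,v_n)$ depend arbitrarily on the past, provided its fluid value (4) is always at least $\Phi$. For $\epsilon=1$,*

$$G_N\ge(1-1/e)\,N\Phi-1, \tag{13}$$

*and the constant $1-1/e$ cannot be improved. For $0<\epsilon<1$,*

$$G_N\ge(1-\epsilon)\,N\Phi-\epsilon^{-1}\ln(1/\epsilon). \tag{14}$$

The proof is in Appendix E. For i.i.d. tasks and $N\ge2$, taking $\epsilon=N^{-1/2}$ gives $N\Phi-G_N\le\sqrt N(1+\tfrac12\ln N)$. Rates of this kind are familiar from dual methods [10]. Here neither the tuning nor the bound involves the budget or the range of the service times.

## IV. Worst-Case Results

### A. Tightness of the Guarantee

**Theorem 2** (Matching Upper Bounds)**.** *For every $\rho\in[1,\infty]$ and $\eta>0$, there is an i.i.d. instance with $v_n\equiv1$, two service times and a cutoff $\tau$, on which the bucket of depth $D=\rho\tau$ satisfies*

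$$\limsup_{N\to\infty}\frac{G_N}{N\Phi}\le c(\rho)+\eta. \tag{15}$$

*If $\rho\le2$, then (15) holds on this instance for every policy, causal or not, whose backlog never exceeds $D$.*

Appendix F gives the proof. For a deep bucket, the worst instance has two groups of clients. The first sends tasks of size one at exactly the rate that the budget supports. The second sends a flood of tasks of size two. Between consecutive offloads, the token level climbs from one to two without meeting a small task with probability about $1/e$. An offload therefore costs $1+1/e$ tokens on average. By Theorem 1, a wider spread of service times cannot do more harm than this.

### B. Delay-Accuracy Tradeoff

Theorems 1 and 2 give the exact worst-case tradeoff between the bucket's backlog bound and its gain.

| $D/\tau$ | $1$ | $1.25$ | $1.5$ | $1.75$ | $\ge2$ |
|---|---|---|---|---|---|
| Worst-case ratio | $0.500$ | $0.562$ | $0.622$ | $0.679$ | $0.731$ |

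In particular, the baseline of [1] can be capped at twice the largest service time without weakening its guarantee.

The backlog bound becomes a deadline when tokens accrue in real time.

**Corollary 2.** *Let tasks arrive as a Poisson process of rate $\lambda$, and let tokens accrue continuously at rate $\gamma$, up to depth $D\ge\tau$. From any initial balance, the expected score offloaded by time $t$ is at least $c(D/\tau)\lambda t\Phi-1$.*

This is also proved in Appendix D. If a bucket of finite depth starts full, then $D$ minus its balance is the workload of an FCFS link of speed $\gamma$. Every offloaded task therefore finishes within time $D/\gamma$. With $v\equiv1$, this gives a statement about the M/G/1 queue at any load. If all jobs have the same relative deadline, of at least two maximal service times, then admitting every job that can meet it achieves at least $e/(e+1)$ of the long-run throughput of any admission policy.

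## V. Conclusion

The greedy token bucket obtains at least $e/(e+1)$ of the optimal gain for every i.i.d. task distribution, up to one task. Two service times suffice to show that this constant is tight, and a depth of two tasks suffices to achieve it. Scaling each task's allowance by its error probability turns the throughput guarantee into an accuracy guarantee. We have not determined the exact ratio of the $\epsilon$-frugal bucket for $\epsilon<1$. It is also open whether a comparable guarantee holds when a task draws tokens from several buckets, as it would on a route with several links.

## Appendix

### A. Proof of Lemma 1

For a policy satisfying (1), the function $\bar a(x,v)=\frac1N\sum_n\mathbb E[I_n\mid X_n=x,v_n=v]$ is feasible in (4) and has value $G_N/N$. Conversely, offloading each task with probability $a(X_n,v_n)$ attains $N\Phi$.

For the bucket, $v_n\le1$ implies $B_n\ge0$, which gives the pathwise budget bound. Induction on (2) and (3) gives $L_n\le D-Q_n$. Hence $Q_n+I_nX_n\le D$. □

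### B. Proof of Lemma 2

Write $x=L_n$. A task with $v_n=0$ contributes zero. For any other task, set $r=X_n/v_n$. The task is offloaded exactly when $r\le x$. In that case, concavity and $v_n\le1$ give

$$v_n+h(x-v_nr)-h(x)\ \ge\ v_n\big(1+h(x-r)-h(x)\big).$$

The right side is nonnegative, so multiplying it by $a(X_n,v_n)$ preserves the inequality. Take expectations and use (5). □

### C. Proof of Proposition 1

Let $F$ be the distribution function of $\xi$. The Volterra equation

$$u(x)=g-F(x)+\int_0^x\big(F(x)-F(x-s)\big)u(s)\,ds$$

has a bounded kernel, so it has a unique locally bounded solution. Put $h(x)=\int_0^xu$ and $\varphi=1-h$. The equation then reads

$$u(x)=g-\Gamma_h(x)=g-F(x)\varphi(x)-\mathbb E\,h\big((x-\xi)^+\big). \tag{16}$$

Let $k=\inf\{x:h(x)=1\}\in(0,\infty]$.

**Lemma 3** (Concavity)**.** *The function $u$ is right-continuous, and it is nonincreasing on $[0,k)$.*

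*Proof.* By (16), $u$ is right-continuous and locally of bounded variation, with

$$du=-\varphi\,dF+\mathbb E\big[(u(x)-u(x-\xi))\,\mathbb I\{\xi\le x\}\big]\,dx.$$

Let $P(x)$ be the positive variation of $u$ on $[0,x]$. For $x<k$, the first term is nonpositive and the expectation is at most $P(x)$. Thus $P(x)\le\int_0^xP$, and Gronwall's inequality gives $P=0$. □

**Lemma 4** (Boundedness)**.** *We have $k=\infty$.*

*Proof.* Suppose $k<\infty$. Then $h$ is concave on $[0,k]$, $h(k)=1$, and $0<u\le g$ on $[0,k)$. In particular $k\ge1/g>1$. Define

$$\Delta(t)=gt-h(t)\quad(0\le t\le1),\qquad \delta=\Delta(1).$$

The function $\Delta$ is nonnegative and convex, with $\Delta(0)=0$ and $\Delta'=\Gamma_h\le F$.

*Step 1: an inequality that does not involve $F$.* Let $w\ge0$ be nonincreasing on $[0,\infty)$ and zero on $(k,\infty)$. Put

$$\kappa(y)=w(y)\varphi(y)+\int_0^ku(s)\,w(y+s)\,ds.$$

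Then $\kappa$ is nonnegative, nonincreasing and zero beyond $k$. By Fubini's theorem, for $y\le k$,

$$\int_y^\infty\kappa=\int_y^kw(x)\big(1-h(x)+h(x-y)\big)\,dx.$$

Consequently $\int_0^kw\,\Gamma_h=\mathbb E\int_\xi^\infty\kappa=\int_0^\infty F\kappa$.

The condition $\mathbb E\xi\le1$ is equivalent to $\int_1^\infty(1-F)\le\int_0^1F$. Therefore

$$\int_0^\infty F\kappa-\int_1^\infty\kappa=\int_0^1F\kappa-\int_1^\infty(1-F)\kappa\ \ge\ \int_0^1F\,\big(\kappa-\kappa(1)\big).$$

Multiply (16) by $w$, integrate, and use $F\ge\Delta'$. This gives

$$g\int_0^kw\ \ge\ \int_0^kwu+\int_1^kw(x)\big(1-h(x)+h(x-1)\big)dx+\int_0^1\Delta'\,\big(\kappa-\kappa(1)\big). \tag{17}$$

*Step 2: $k<3$.* Take $w=1$ on $[0,k]$ and drop the last term of (17), which is nonnegative:

$$gk\ \ge\ k-1+\int_0^1h+\int_{k-1}^k\varphi. \tag{18}$$

Suppose $k\ge3$, and let $r=\sqrt{(k-1)^2+1}\in[k-1,k]$. Concavity gives $\int_0^1h\ge h(1)/2$, and $\varphi(x)\ge1-h(1)x$ on $[1,k]$. Since $\varphi\ge0$,

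$$\int_{k-1}^k\varphi\ \ge\ \int_{k-1}^r\big(1-h(1)x\big)dx=r-(k-1)-\frac{h(1)}2.$$

Now (18) gives $g\ge r/k\ge\sqrt5/3>0.74$. This contradicts $g<e/(e+1)<0.732$. Hence we may write $k=2+z$ with $-1<z<1$.

*Step 3: the M/D/1 weight.* On $[0,2]$, let

$$W(t)=e^t-(t-1)^+e^{t-1}.$$

This is the scale function of the M/D/1 queue at unit load. Differentiation verifies that

$$W(t)=1+\int_{(t-1)^+}^tW. \tag{19}$$

We need two further properties of $W$. On $(1,2)$ we have $W'(t)=(e-t)e^{t-1}$, and $W''$ changes sign once, from positive to negative.

- The endpoint values of $W'$ on $(1,2)$ are $e-1$ and $e(e-2)>e-1$. So $W'\ge e-1$ there.
- The ratio $(W(t)-1)/t$ is nondecreasing on $(0,2]$. On $(0,1]$ this follows from convexity. On $(1,2)$, the function $tW'-W+1$ has derivative $tW''$ and endpoint values $0$ and $e^2-3e+1>0$, so it is nonnegative.

Choose $w(x)=W(k-\max\{x,1\})$ on $[0,k]$. Write $\omega=W(k-1)$ and $\Omega=\int_1^kw$. By (19),

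$$w(s)-\int_{\max\{s,1\}}^{s+1}w=\begin{cases}1+\int_s^1w(1+t)\,dt,&0\le s<1,\\ 1,&1\le s\le k.\end{cases}$$

Hence, for every bounded measurable $f$,

$$\int_0^kwf-\int_1^kw(x)\Big(\int_{x-1}^xf\Big)dx=\int_0^kf+\int_0^1w(1+t)\Big(\int_0^tf\Big)dt.$$

Taking $f=1$ gives $\int_0^1t\,w(1+t)\,dt=\omega-k$. Taking $f=u$ then shows that the first two terms on the right of (17) add up to

$$\Omega+1+g(\omega-k)-\int_0^1\Delta(t)\,w(1+t)\,dt.$$

For $t\in[0,1]$, integration by parts gives

$$\kappa(t)=\omega\varphi(t)+\int_1^kW'(k-x)\,h(x-t)\,dx+h(k-t). \tag{20}$$

So $\kappa$ is Lipschitz on $[0,1]$, and the last term of (17) equals $-\int_0^1\Delta\kappa'$. Since $\int_0^kw=\omega+\Omega$, inequality (17) becomes

$$J:=\int_0^1\Delta(t)\big(-\kappa'(t)-w(1+t)\big)dt\ \le\ g(k-1)-(1-g)(1+\Omega).$$

We have $g<e(1-g)$ and $1-g>1/(e+1)$. Also,

$$1+\Omega-e(k-1)=\int_1^{1+z}(W-e)\ \ge\ \frac{e-1}2\,(z^+)^2.$$

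For $z<0$, the last inequality holds because $W\le e$ on $[0,1]$. For $z\ge0$, it follows from $W(1)=e$ and $W'\ge e-1$. As $\frac{e-1}{2(e+1)}>0.23$, we conclude that

$$J<-0.23\,(z^+)^2. \tag{21}$$

*Step 4: a lower bound on $J$.* Let $\beta=(\omega-1)/(k-1)$. Monotonicity of $(W(t)-1)/t$ gives

$$1\le\beta\le\frac{e^2-e-1}2<2,\qquad w(x)\le\omega-\beta(x-1)\ \text{ on }[1,k]. \tag{22}$$

If $k\le2$, then $\beta=(e^{k-1}-1)/(k-1)$, which is at most $\min\{k,\omega\}$. Two facts follow for every $k\in(1,3)$:

$$w(1+t)\le\omega-\beta t\ \text{ on }[0,1],\qquad \frac{\beta-1}k\le\frac{\beta-1}\beta\le\frac\beta4. \tag{23}$$

By (22), the function $y\mapsto\int_1^y(W'(k-x)-\beta)\,dx$ is nonnegative on $[1,k]$ and vanishes at both ends. Since $u$ is nonincreasing, integration by parts shows that $\int_1^k(W'(k-x)-\beta)\,u(x-t)\,dx\ge0$. Differentiating (20) therefore gives, for almost every $t\in(0,1)$,

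$$-\kappa'(t)\ \ge\ \omega u(t)+\beta\big(h(k-t)-h(1-t)\big)+u(k-t).$$

Concavity of $h$ and $u\le g$ give

$$u(t)\ge\frac{\varphi(1)}{k-1}=\frac{1-g+\delta}{1+z},\qquad h(1-t)\le g(1-t),\qquad \varphi(k-t)\le\min\Big\{u(k-t),\frac tk\Big\}.$$

The third bound and (23) imply

$$\beta h(k-t)+u(k-t)\ \ge\ \beta-(\beta-1)\varphi(k-t)\ \ge\ \beta-\frac{\beta t}4.$$

Combining these estimates,

$$-\kappa'(t)-w(1+t)\ \ge\ \omega\,\frac{1-g+\delta}{1+z}-\omega+\beta(1-g)+\beta\Big(g+\frac34\Big)t. \tag{24}$$

The ratio $\Delta(t)/t$ is nondecreasing, and $\int_0^1t(t-\frac23)\,dt=0$. It follows that $\int_0^1t\Delta\ge\frac23\int_0^1\Delta$ and $\int_0^1\Delta\le\delta/2$. Multiply (24) by $\Delta$, integrate, and substitute $\omega=1+\beta(1+z)$. The result is $J\ge A\int_0^1\Delta$, where

$$A=\beta\Big(\frac32-\frac{4g}3-z\Big)+\frac{1-g}{1+z}-1+\delta\Big(\beta+\frac1{1+z}\Big).$$

*Step 5: the contradiction.* Since $g<0.732$, we have $\frac32-\frac{4g}3>0.52$ and $1-g>0.26$.

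If $z\le0$, then $\beta\ge1+(k-1)/2=(3+z)/2$. Hence

$$A\ \ge\ \frac{(3+z)(0.52-z)}2+0.26-1=0.04-1.24z-\frac{z^2}2>0.$$

So $J\ge0$, which contradicts (21).

If $z>0$, then $\beta\ge e-1>1.71$ and $1/(1+z)>1/2$. Using $0.52\cdot1.71+0.13>1$ and $\beta<2$,

$$A\ \ge\ \delta\Big(\beta+\frac12\Big)-\beta z\ \ge\ -2\Big(z-\frac{5\delta}4\Big)^+.$$

So $J\ge-\delta\,(z-5\delta/4)^+\ge-z^2/5$, which again contradicts (21). □

*Completion of the proof of Proposition 1.* By Lemmas 3 and 4, $h$ is concave and less than one on $[0,\infty)$. Let $x_0=\inf\{x:u(x)\le0\}\in[0,\infty]$, and set $\bar h(x)=h(\min\{x,x_0\})$. This function is admissible. For $x<x_0$, it satisfies (9) with equality. For $x\ge x_0$, monotonicity of $\Gamma_{\bar h}$ and right-continuity of $u$ give

$$\Gamma_{\bar h}(x)\ge\Gamma_{\bar h}(x_0)=g-u(x_0)\ge g.$$

So $\bar h$ is the required potential.

For the last claim, let $\xi\le\tau$ and $g<c(\rho)$, and suppose $x_0>\rho\tau$. For $x\in[\tau,\rho\tau]$, equation (16), concavity and $\mathbb E\xi\le1$ give

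$$u(x)=g-1+\mathbb E\big[h(x)-h(x-\xi)\big]\le g-1+\frac1\tau\int_{x-\tau}^xu.$$

Put $f=g-u\ge0$. Since $x-\tau\le\tau$, we obtain $f(x)\ge1-g+\frac1\tau\int_\tau^xf$. Iterating this inequality gives $f(\rho\tau)\ge(1-g)e^{\rho-1}$, which exceeds $g$ because $g<c(\rho)$. Thus $u(\rho\tau)<0$, contradicting $x_0>\rho\tau$. □

### D. Proof of Theorem 1 and Corollary 2

We may assume $\Phi>0$ and normalize $b=\Phi$. If $D=\infty$, fix $0<g<e/(e+1)$. Otherwise fix $0<g<c(D/\tau)$. Let $h$ be given by Proposition 1. For finite $D$, it is constant on $[D,\infty)$.

We claim that

$$h(L_n)-h(B_{n-1})\ \ge\ b\,\big(g-\Gamma_h(L_n)\big). \tag{25}$$

If $L_n=B_{n-1}+b$, integrate (9) over $[B_{n-1},L_n)$ and use the monotonicity of $\Gamma_h$. Otherwise $L_n=D$. Then $h'(D)=0$, so $\Gamma_h(D)\ge g$ and the right side of (25) is nonpositive.

Adding (7) and (25) gives

$$\mathbb E_{n-1}\big[v_nI_n+h(B_n)-h(B_{n-1})\big]\ge g\Phi.$$

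Summing over $n$ and using $0\le h\le1$ gives $G_N\ge gN\Phi-1$. Letting $g$ increase to its upper limit proves Theorem 1.

If $D=\infty$ and ties are rejected, then (7) holds with the left limit $\Gamma_h(L_n-)$. So does (25), and the conclusion is the same.

For Corollary 2, the normalization gives $\gamma=\lambda\Phi$. At balance $x$, the refill raises $h$ at rate $\gamma h'(x)$. This remains true at $x=D$, where $h'=0$. By the proof of Lemma 2, arrivals raise the sum of the offloaded score and $h$ at expected rate at least $\lambda\Phi\Gamma_h(x)$. By (9), the total rate is at least $g\lambda\Phi$. Integrate over $[0,t]$ using the compensation formula for Poisson processes, and conclude as above. □

### E. Proof of Proposition 2

Normalize $b=\Phi>0$. Let $g=1-1/e$ if $\epsilon=1$, and $g=1-\epsilon$ otherwise. Define a concave nondecreasing function by $h(0)=0$ and

$$h'(x)=\Big(\min\Big\{1,\frac1{\epsilon x}\Big\}-(1-g)\Big)^+.$$

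Integration gives $\sup h=\epsilon^{-1}\ln\frac1{1-g}$.

For all $x$ we have $h(x)-h((1-\epsilon)x)\le1$. When $\epsilon=1$, this holds because $\sup h=1$. When $\epsilon<1$, it follows from $h'(t)\le g/(\epsilon t)$. By concavity, $h(x)-h(x-y)\le y/(\epsilon x)$ for $0\le y\le\epsilon x$. Thus, at level $x=L_n$,

$$v_nI_n+h(B_n)-h(x)\ \ge\ \Big(v_n-\frac{X_n}{\epsilon x}\Big)^+.$$

By hypothesis, some $a_n\in[0,1]$ has $\mathbb E_{n-1}[v_na_n]\ge\Phi$ and $\mathbb E_{n-1}[X_na_n]\le\Phi$. So the right side has conditional mean at least $\Phi\,(1-\frac1{\epsilon x})^+$. The refill contributes $h(x)-h(x-b)\ge\Phi h'(x)$. These two terms add up to at least $g\Phi$. Summing over $n$ gives (13) and (14).

For tightness, take $\epsilon=1$, $v_n\equiv1$ and $b=1/m$. At level $x$, put $s=\max\{1,x+b\}$ if $x<e$, and $s=x$ otherwise. Let $X_n=0$ with probability $b(1-1/s)$, and $X_n=s$ otherwise. The fluid value is always $b(1-1/s)+b/s=b$.

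Below level $e$, the bucket offloads only tasks of size zero. Once the level reaches $e$, the first task of positive size empties it. As $m\to\infty$, such a cycle has mean length $m(e+o(1))$, and its mean number of offloads is

$$1+\int_1^e(1-1/x)\,dx+o(1)=e-1+o(1).$$

By the renewal-reward theorem, $\lim_NG_N/(Nb)$ tends to $1-1/e$. □

### F. Proof of Theorem 2

Let $m\ge2$ be an integer, $b=1/m$ and $v_n\equiv1$. A task is *small*, of size $1$, with probability $b$, and is *large* otherwise. Large tasks have size $2$ if $\rho>2$ and size $3$ if $\rho\le2$. Offloading exactly the small tasks solves (4), so $\Phi=b$ and $\tau=1$ is a cutoff. Rescaling puts the sizes in $[0,1]$, as in [1].

Divide time into rounds, each ending with an offload. We claim that, given the previous rounds, the expected number of tokens spent or discarded in a round is at least $1+q_m$, where

$$q_m=(1-b)^{(\min\{\rho,2\}-1)m+2}.$$

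*Case $\rho>2$.* Levels are multiples of $b$ and never exceed $2$. At most $m+1$ tasks of a round see a level in $[1,2]$. If none of them is small, the round ends with a large task and spends two tokens. This has probability at least $q_m$.

*Case $\rho\le2$.* Only small tasks fit. From any starting balance, at most $(\rho-1)m+1$ tasks of a round see a level in $[1,\rho)$. So the level reaches $\rho$ with probability at least $(1-b)^{(\rho-1)m+1}$. The number of tasks that then see a full bucket is geometric with mean $m$. Each one after the first discards $b$ tokens, for a mean loss of $1-b$. This proves the claim.

Let $M$ be the number of offloads among the first $N$ tasks. Then $M+1$ is a stopping time for the sequence of rounds, and round $M+1$ ends at expected time at most $N+2m$. Counting tokens gives

$$(1+q_m)\,\mathbb E[M+1]\le Nb+O(1).$$

Hence $\limsup_NG_N/(N\Phi)\le1/(1+q_m)$, which tends to $c(\rho)$ as $m\to\infty$.

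Finally, let $\rho\le2$ and consider any policy with backlog at most $D$. By (2), this condition is equivalent to

$$\sum_{t=s}^nI_tX_t\le D+(n-s)b\qquad\text{for all }s\le n.$$

So the policy offloads no large task, and its offloading times $t_1<t_2<\cdots$ satisfy $j-i+1\le D+b(t_j-t_i)$ for all $i\le j$.

A bucket that starts full has $L_n=D-Q_n$. It therefore makes each offload at the earliest time that these inequalities allow. By induction on $j$, its $j$th offload is no later than that of the given policy, on every sample path. The bound for the case $\rho\le2$ holds for a bucket that starts full, and so it holds for the given policy. □
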